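# Weighted Graph Clustering with Adversarially Reduced Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

Each pair among $n$ nodes carries a noisy answer to the question of whether the two nodes share a cluster, together with the probability that this answer is wrong. Chen, Lim and Xu (2014) gave a condition under which a weighted convex program recovers the clusters when these uncertainties are i.i.d. We let an adversary who knows the clusters lower any of the uncertainties before the answers are drawn. The algorithm sees only the final uncertainties.

Let $K$ be the smallest cluster size, and let $h$ be the mean of $1-2\sqrt{P(1-P)}$ before the adversary acts. For every fixed $\epsilon>0$, we give a polynomial-time algorithm that recovers all clusters with high probability if $2Kh\ge(1+\epsilon)\log n$ and $K^2h\ge c_\epsilon n$. The constant in the first condition cannot be improved even without an adversary, and the second condition is redundant when $K\gg n/\log n$. In contrast, the adversary can raise the sampling rate needed by the weighted convex program from order $\log n/n$ to at least order $1/\sqrt n$, for every nonincreasing rule that converts uncertainties to weights.

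## 1. Introduction

The pairwise measurements used for clustering often differ in reliability. Some pairs are examined carefully, some quickly, and some not at all. Chen, Lim and Xu (2014) model this by giving each pair $(i,j)$ a known error probability $P_{ij}$, drawn independently from one distribution. They assign the pair a weight $B_{ij}\in[0,b]$ and solve a convex program. Their main theorem guarantees exact recovery of clusters of size at least $K$ if, for a large constant $c_0$,

$$\mathbb E[(1-2P_{ij})B_{ij}]\ \ge\ c_0\,\frac{b\log n+\sqrt{\mathbb E[B_{ij}^2]\,n\log n}}{K}.\tag{1}$$

The i.i.d. assumption says that measurement effort is unrelated to the clusters. This fails if, for example, two groups are often confused and therefore receive extra attention. Extra attention only makes the data more accurate, so one would like the guarantee to survive it. However, the additional measurements still contain errors, and a relaxation can gain more by fitting those errors than by finding the clusters.

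We therefore assume only that the uncertainties are *at most* those of an independent model. Subject to this, they may depend on the clusters and on one another in any way. We prove two results.

- **Recovery (Theorem 1).** A polynomial-time algorithm recovers the clusters under a condition weaker than (1), however the uncertainties are lowered. When $K\gg n/\log n$, the condition is $2Kh\ge(1+\epsilon)\log n$, which has the best possible constant. The algorithm is not told $K$, $h$ or the number of clusters.
- **Failure of the convex program (Theorem 2).** On an instance with four clusters, the weighted program loses a factor of order at least $\sqrt n/\log n$ for every nonincreasing weight rule. Adding the cluster sizes and the triangle inequalities as constraints does not help.

### 1.1. Related Work

**Independent models.** Lim, Chen and Xu (2017) extend the weighted program to general labels. For unweighted graphs, Chen and Xu (2016) obtain a condition in which $n$ is not multiplied by $\log n$. Sharp thresholds are known for two censored clusters (Hajek, Wu and Xu, 2016), and for labeled models with a fixed number of clusters (Jog and Loh, 2015; Yun and Proutière, 2016). Agarwal et al. (2015) and Guo, Fang and Lu (2026) determine when a semidefinite relaxation is tight in balanced block models with up to logarithmically many clusters. Thus neither a sharp constant nor the removal of a logarithm is new in itself. Our contribution is to obtain both when the uncertainties are lowered adversarially.

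**Monotone adversaries.** The adversary of Feige and Kilian (2001) may only change answers to correct ones. This preserves the optimality of the true solution in a convex relaxation. Our adversary adds *noisy* information, and Theorem 2 shows that optimality is not preserved.

The closest work concerns additional observations in matrix completion (Cheng and Ge, 2018; Kelner et al., 2024) and in ranking (Yang et al., 2024). We take from Cheng and Ge the idea of reweighting the observed graph so that it is spectrally close to a complete graph. For clustering, this yields only approximate recovery, because the reweighting can discard every within-cluster measurement of some nodes.

**Fixed measurement graphs.** Abbe et al. (2014) and Guruswami et al. (2023) use expansion to recover binary labels efficiently. Chen, Suh and Goldsmith (2016) give information-theoretic conditions in terms of cuts. Makarychev, Makarychev and Vijayaraghavan (2015) obtain approximate recovery of several clusters under expansion and regularity assumptions. We know of no published efficient algorithm that reaches the exact recovery threshold in our model.

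**Techniques.** Refining a rough partition on held-out nodes follows Mossel, Neeman and Sly (2016). Our cleaning step adapts the uncoloring step of Alon and Kahale (1997). The usual refinement tolerates a few mislabeled reference nodes. Here those few nodes could carry almost all the measurements of the node being tested. We therefore construct reference sets with no wrong members, and then show that the members they miss matter little to every node.

## 2. Problem Setup and Algorithm

The $n$ nodes form clusters $C_1,\dots,C_r$, each of size at least $K$. Let $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. For each unordered pair we observe an uncertainty $P_{ij}\in[0,\frac12]$ and an answer $A_{ij}\in\{0,1\}$. An unmeasured pair has $P_{ij}=\frac12$. Define the decreasing function

$$\phi(p)=1-2\sqrt{p(1-p)},\qquad 0\le p\le\tfrac12 .$$

**The model at level $h$.** There are independent, unobserved random variables $g_{ij}\in[0,1]$, $i<j$, such that

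$$\mathbb E g_{ij}\ge h\qquad\text{and}\qquad \phi(P_{ij})\ge g_{ij}\ \text{ almost surely}.$$

The matrix $P$ is otherwise arbitrary, and may depend on $g$ and $Y^*$. Given $(g,P)$, the answers are independent and $\mathbb P[A_{ij}\ne Y^*_{ij}]=P_{ij}$.

If an adversary replaces i.i.d. uncertainties $P^0_{ij}$ by any $P_{ij}\le P^0_{ij}$, the model holds with $g_{ij}=\phi(P^0_{ij})$. The setting of Chen, Lim and Xu is the case $P=P^0$.

Matrices of pair data are symmetric with zero diagonal. We write $J$ for the all-ones matrix, $\mathrm{Id}$ for the identity, and $\|\cdot\|$ for the spectral or Euclidean norm. Put $X(i,S)=\sum_{j\in S}X_{ij}$ and $X(S,S)=\sum_{i,j\in S}X_{ij}$.

### 2.1. The Algorithm

Given $\epsilon\in(0,1]$, set

$$\delta=\frac1{\lceil 50/\epsilon\rceil},\qquad \kappa=2+\log\frac4{\delta^2},\qquad \rho=\frac{\delta^2}{48\kappa},\qquad \eta=\frac\rho{10}.$$

Let $c_1\ge1$ be the universal constant in (10) below, and let $c\ge1$ be sufficiently large in terms of $\epsilon$.

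**Step 0 (preparation).** Wherever $P_{ij}<\delta^2/4$, flip the answer at random so that its error probability becomes $\delta^2/4$, and update $P_{ij}$. Put

$$\ell_{ij}=\log\frac{1-P_{ij}}{P_{ij}},\qquad L_{ij}=(2A_{ij}-1)\ell_{ij},\qquad I_{ij}=(1-2P_{ij})\ell_{ij}.$$

Assign each node independently and uniformly to one of $1/\delta$ *folds*. Assign each pair independently to *group* 0, 1 or 2, with probabilities $2\delta$, $\frac12-\delta$ and $\frac12-\delta$.

**Step 1 (reweighting).** Take the largest multiple $\hat h\in(0,1]$ of $n^{-2}$ for which one finds a matrix $H$ with

$$0\le H_{ij}\le I_{ij}/4,\qquad \max_i\sum_jH_{ij}\le10n\hat h,\qquad \|H-\hat hJ\|\le5c_1\sqrt{n\hat h}.\tag{2}$$

*Retain* each pair independently with probability $4H_{ij}/I_{ij}$, where $0/0=0$. Define four matrices, each zero outside the stated pairs:

- $W^0$ equals $L$ on the retained pairs of group 0.
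- $W^1$ equals $L$, and $G$ equals $I$, on the retained pairs of group 1.
- $W^2$ equals $L$ on all pairs of group 2.

Set $\theta=(2-4\delta)\hat h$ and $\hat K=\sqrt{cn/\hat h}$.

**Step 2 (rough clusters).** Let $M=(W^0+8\delta H)/(16\delta\hat h)$. Find a symmetric $n\times n$ matrix $X$, whose diagonal need not vanish, with

$$0\le X_{ij}\le1/\hat K,\qquad X\mathbf 1=\mathbf 1,\qquad\|(\mathrm{Id}-X)M\|\le2\eta\hat K.\tag{3}$$

For each column $x$ of $X$ with $x^\top Mx\ge0.9$, form the set $\{j:(Mx)_j\ge\frac12\}$. Keep a maximal family $T_1,\dots,T_{\hat r}$ of these sets whose pairwise symmetric differences have size greater than $\hat K$. Put $t=(1+\delta)\log n+\log\hat r$.

The remaining steps are run for each fold $F$.

**Step 3 (cleaning).** For each $a$, let $T=T_a\setminus F$ and $\mu=\theta|T|$. First discard every $i\in T$ with $W^1(i,T)<(1-3\delta)\mu$. Then repeatedly discard any node of $T$ whose total $G$-weight to the discarded nodes is at least $\rho\mu$. Call the remaining set $S_a$.

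**Step 4 (growing).** For each $a$, start from $S=S_a$. While some $i\notin F\cup S$ has $W^2(i,S)\ge t$, add the smallest such $i$ to $S$. Call the final set $\hat C_a$.

**Step 5 (labeling).** Let $L'$ equal $L$ on groups 1 and 2, and zero elsewhere. Give each $i\in F$ a label $a$ that maximizes $L'(i,\hat C_a)$.

Problems (2) and (3) amount to minimizing a spectral norm over an explicit polytope. The proof exhibits solutions with constant-factor slack in the norm constraints, so approximate minimization suffices. The algorithm therefore runs in polynomial time. It returns an arbitrary partition if a step cannot be completed.

## 3. Main Results

Throughout, *with high probability* (w.h.p.) means with probability $1-O(n^{-\gamma})$, where $\gamma>0$ and the implied constant depend only on $\epsilon$.

### 3.1. Recovery Guarantee

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is a constant $c_\epsilon$ with the following property. If the data follow the model at level $h$, and*

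$$2Kh\ge(1+\epsilon)\log n\qquad\text{and}\qquad K^2h\ge c_\epsilon n,\tag{4}$$

*then the algorithm recovers the clusters exactly with high probability.*

The following corollary compares this with (1) and specializes it to partially observed graphs.

**Corollary 1.**

*(a) Suppose $P_{ij}\le P^0_{ij}$ for all pairs, where the $P^0_{ij}\in[0,\frac12]$ are i.i.d. and $P$ is chosen before the answers are drawn. For a universal constant $c_2$, the algorithm with $\epsilon=1$ succeeds w.h.p. if*

$$\mathbb E\big[(1-2P^0_{ij})^2\big]\ge c_2\Big(\frac n{K^2}+\frac{\log n}K\Big).$$

*It also succeeds w.h.p. if $P^0$ satisfies (1), with $c_0\ge2$, for some nonzero weights.*

*(b) Suppose each pair is measured independently with an unknown probability $\alpha_{ij}\ge\alpha$, which may depend on the clusters. Suppose the measurements err independently with known probability $p<\frac12$, and $K\log n/n\to\infty$. Then for large $n$ the algorithm succeeds w.h.p. if*

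$$2K\alpha\big(\sqrt{1-p}-\sqrt p\big)^2\ge(1+\epsilon)\log n.$$

The constant in (b), and hence in the first condition of (4), is optimal. Take $\alpha_{ij}=\alpha$, a fixed $p\in(0,\frac12)$, and a fixed number $r\ge2$ of asymptotically equal clusters. Then exact recovery is impossible when the left side of the condition in (b) is at most $(1-\epsilon)\log n$ (Hajek, Wu and Xu, 2016, for $r=2$; Yun and Proutière, 2016).

For uncertainties bounded away from zero, the second condition of (4) has the order of the Kesten–Stigum bound. We do not optimize $c_\epsilon$ or prove that this condition is necessary.

### 3.2. A Lower Bound for the Weighted Convex Program

The program of Chen, Lim and Xu maximizes $\sum_{i,j}(2A_{ij}-1)B_{ij}Y_{ij}$ over matrices with entries in $[0,1]$, subject to a nuclear norm or semidefinite constraint. We show that it fails even on the smaller feasible set

$$Y\succeq0,\quad Y_{ii}=1,\quad Y_{ij}\ge0,\quad Y\mathbf 1=K\mathbf 1,\quad Y_{ij}+Y_{jk}-Y_{ik}\le1.\tag{5}$$

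**Theorem 2.** *Take four clusters of size $K=n/4$. Independently for each pair, let $P^0_{ij}=\frac14$ with probability $\alpha$, and $P^0_{ij}=\frac12$ otherwise. Set $P_{ij}=\frac14$ between $C_1$ and $C_2$, and $P_{ij}=P^0_{ij}$ elsewhere. Let $B_{ij}=f(P_{ij})$, where $f\ge0$ is nonincreasing and $f(\frac14)>0$.*

*There is a universal $c_3>0$ such that, if $\alpha\le c_3/\sqrt n$, then with probability tending to one some $Y$ satisfying (5) has a larger objective value than $Y^*$.*

On the same instance, Theorem 1 applies as soon as $\alpha\ge16\log n/n$. Without the additional measurements, (1) shows that the convex program also succeeds at a rate of order $\log n/n$.

## 4. Conclusion

Lowering the uncertainties can defeat a convex program that weights each pair by its own reliability. Under (4), it cannot prevent efficient exact recovery. Our proof requires the uncertainties to be reported correctly and to be fixed before the answers are drawn. We leave open the case of measurements chosen in response to earlier answers, and the best constant in the second condition of (4).

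## 5. Proofs

### 5.1. Proof of Theorem 1

Take $c_\epsilon=2c$, and let $n$ be large in terms of $\epsilon$.

**Normalization.** Since $\phi(\delta^2/4)\ge1-\delta$, we have $\phi(P_{ij})\ge(1-\delta)g_{ij}$ after Step 0. Replace $h$ by the largest multiple of $n^{-2}$ not exceeding $(1-\delta)h$. Multiply each $g_{ij}$ by a deterministic factor, at most $1-\delta$, so that its mean is this new $h$. Now

$$\mathbb Eg_{ij}=h,\qquad g_{ij}\le\min\{\phi(P_{ij}),\,1-\delta\}.$$

Write $D=Kh$ and $D_a=|C_a|h\ge D$. By (4),

$$D\ge(\tfrac12+20\delta)\log n,\qquad K^2h\ge cn.$$

In particular, $K\ge\sqrt n$ and $r\le n/K\le D$. Since $\delta\le1/50$ and $\log r\le\delta D$, whenever $\hat r=r$ we have

$$\log n\le t\le(2-20\delta)D,\qquad nr\,e^{-t}=n^{-\delta}.\tag{6}$$

By Hoeffding's inequality, w.h.p. $|C_a\cap F|\le1.5\,\delta|C_a|$ for every cluster and fold. Condition on such folds. Their number is constant, so it suffices to treat one fold $F$. Put $C'_a=C_a\setminus F$.

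**Basic estimates.** Cauchy–Schwarz, applied to $\int_y^xu^{-1/2}du$, gives $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. Also $1-2P_{ij}=\tanh(\ell_{ij}/2)\ge\ell_{ij}/(\ell_{ij}+2)$. Hence

$$I_{ij}\ge4\phi(P_{ij})\ge4g_{ij},\qquad \ell_{ij}^2\le\kappa I_{ij},\qquad I_{ij}\le\ell_{ij}\le\kappa.\tag{7}$$

Let $\sigma_{ij}=2Y^*_{ij}-1$. Direct calculation gives, conditionally on $(g,P)$,

$$\mathbb EL_{ij}=\sigma_{ij}I_{ij},\qquad \mathbb Ee^{-\sigma_{ij}L_{ij}}=1,\qquad \mathbb Ee^{-\sigma_{ij}L_{ij}/2}=1-\phi(P_{ij})\le1-g_{ij}.\tag{8}$$

If $Z$ is the sum of $L_{ij}$ over a fixed set of pairs with $\sum I_{ij}\le v$, then Hoeffding's inequality and (7) give, for either sign and $x>0$,

$$\mathbb P[\pm(Z-\mathbb EZ)\ge x]\le\exp\Big(-\frac{x^2}{2\kappa v}\Big).\tag{9}$$

We also use a bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $\Xi$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are independent, centered and bounded by $b$ in absolute value, and $\max_i\sum_j\mathbb E\Xi_{ij}^2\le v$. Then with probability at least $1-n^{-3}$,

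$$\|\Xi\|\le c_1\big(\sqrt v+b\sqrt{\log n}\big).\tag{10}$$

Three lemmas describe Steps 1–4. Their proofs are in Sections 5.1.1–5.1.3.

**Lemma 1.** *With high probability, $\hat h\ge h$, $\hat r=r$, and after reordering, $|T_a\triangle C_a|\le\eta K$ for every $a$. Moreover,*

$$\|G-\theta J\|\le\eta K\hat h,\qquad\|g-hJ\|\le\eta D,\qquad g(i,C_a)\le10D_a\ \text{ for all }i,a.$$

**Lemma 2.** *With high probability, $S_a\subseteq C'_a$ and $|C'_a\setminus S_a|\le10\eta|C_a|$ for every $a$.*

**Lemma 3.** *With high probability, for every $a$ and every node $i$,*

$$\hat C_a\subseteq C'_a\qquad\text{and}\qquad g(i,C'_a\setminus\hat C_a)\le\delta^2D_a.\tag{11}$$

**The labeling step.** Let $\mathcal E$ be the event that $\hat r=r$ and (11) holds. For the fold $F$, Steps 1–4 do not use the answers in groups 1 and 2 on pairs that meet $F$. Condition on everything except these answers. This determines $\mathcal E$ and the sets $\hat C_a$.

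Let $g'$ equal $g$ on groups 1 and 2, and zero elsewhere. Fix $i\in F\cap C_a$ and $b\ne a$. On $\mathcal E$, Markov's inequality and the last part of (8) give

$$\begin{aligned}\mathbb P\big[L'(i,\hat C_b)\ge L'(i,\hat C_a)\big]&\le\prod_{j\in\hat C_a\cup\hat C_b}(1-g'_{ij})\\&\le e^{\delta(D_a+D_b)}\prod_{j\in C'_a\cup C'_b}(1-g'_{ij}).\end{aligned}$$

The second line uses (11) and $-\log(1-x)\le x/\delta$ for $0\le x\le1-\delta$.

The last expression does not involve $P$. Its factors are independent, and $\mathbb Eg'_{ij}=(1-2\delta)h$. Since $|C'_a|\ge(1-2\delta)|C_a|$, its expectation is at most

$$\exp\big(-(1-5\delta)(D_a+D_b)\big)\le e^{-(2-10\delta)D}\le\frac{n^{-1-\delta}}{r},$$

by (6). A union bound over $i$ and $b$ shows that w.h.p. every node of $F$ is labeled correctly. All folds use the same sets $T_a$, so their labels are consistent. This proves the theorem. ∎

#### 5.1.1. Proof of Lemma 1

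Since $\mathbb Ee^{g(i,C_a)}\le e^{(e-1)D_a}$, we have $\mathbb P[g(i,C_a)>10D_a]\le e^{-8D_a}\le n^{-4}$. This proves the last claim of the lemma, and shows that all row sums of $g$ are at most $10nh$.

By (10) and $\log n\le2nh$, w.h.p.

$$\|g-hJ\|\le4c_1\sqrt{nh}\le4c_1D/\sqrt c\le\eta D.$$

By (7), $H=g$ therefore satisfies (2) at the value $h$. It follows that $\hat h\ge h$ and $\hat K\le K$.

Now condition on $(g,P)$, which fixes $H$. We have

$$\mathbb EG=(2-4\delta)H,\qquad \mathbb EW^0_{ij}=8\delta\sigma_{ij}H_{ij},\qquad \mathbb EM_{ij}=H_{ij}Y^*_{ij}/\hat h.$$

Thus $\mathbb EM-Y^*$ consists of the diagonal blocks of $(H-\hat hJ)/\hat h$, and its norm is at most $5c_1\sqrt{n\hat h}/\hat h$.

Each of $G$ and $W^0$ has independent entries bounded by $\kappa$, with second moments at most $4\kappa H_{ij}$. By (2) and (10), w.h.p. both are within $O_\epsilon(\sqrt{n\hat h})$ of their means in spectral norm, where the implied constant does not depend on $c$. Since $\sqrt{n\hat h}=\hat K\hat h/\sqrt c$, a large enough $c$ gives

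$$\|G-\theta J\|\le\eta K\hat h,\qquad\|M-Y^*\|\le\eta\hat K.$$

The rest of the proof is deterministic. Let $\Pi$ be the orthogonal projection that averages within each cluster. Since $(\mathrm{Id}-\Pi)Y^*=0$, we have $\|(\mathrm{Id}-\Pi)M\|\le\eta\hat K$, so (3) is feasible. Let $X$ be any solution. Each column $x$ is a probability vector with $\|x\|^2\le1/\hat K$. Writing $x(C)=\sum_{j\in C}x_j$, we get

$$\Big|x^\top Mx-\sum_ax(C_a)^2\Big|\le\eta,\qquad\|(M-Y^*)x\|^2\le\eta^2\hat K.$$

If $x^\top Mx\ge0.9$, then $x(C_a)\ge0.89$ for some $a$, since $\eta\le0.01$. The vector $Y^*x$ is then at least $0.89$ on $C_a$ and at most $0.11$ elsewhere. So the set formed from $x$ differs from $C_a$ in at most $\eta^2\hat K/0.39^2\le\eta\hat K$ nodes.

Every cluster arises in this way. Indeed, $\|\mathrm{Id}-X\|\le2$, so $\|(\mathrm{Id}-X)Y^*\|\le4\eta\hat K$. Evaluating the quadratic form at $\mathbf 1_{C_a}$ gives

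$$\mathbf 1_{C_a}^\top(\mathrm{Id}-X)\mathbf 1_{C_a}\le4\eta\hat K\le4\eta|C_a|.$$

Some column therefore has $x(C_a)\ge1-4\eta$, and for it $x^\top Mx\ge(1-4\eta)^2-\eta\ge0.9$.

Two sets approximating the same cluster differ in at most $2\eta\hat K$ nodes. Two sets approximating different clusters differ in more than $\hat K$ nodes. Hence exactly one set is kept for each cluster. ∎

#### 5.1.2. Proof of Lemma 2

Condition on everything except the answers in groups 1 and 2, and assume the conclusions of Lemma 1. Fix $a$, and put $T=T_a\setminus F$, $m=|T|$ and $R=T\setminus C_a$. Then

$$(1-2\delta)|C_a|\le m\le(1+\eta)|C_a|,\qquad|R|\le2\eta m,\qquad\mu=\theta m\ge(2-8\delta)K\hat h.$$

In particular, $(1-4\delta)\mu\ge t$ by (6), and $\|G-\theta J\|\le\eta\mu$. The latter implies, for every $U\subseteq T$,

$$G(U,U)\le\Big(\frac{|U|}m+\eta\Big)\mu|U|.\tag{12}$$

**No wrong node survives.** For $i\in R$, (8) gives $\mathbb P[W^1(i,T\cap C_a)\ge t]\le e^{-t}$. If also $G(i,R)\le2\rho\mu$, then $\mathbb EW^1(i,R)\le\delta\mu/2$, and (9) gives

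$$\mathbb P[W^1(i,R)\ge\delta\mu]\le\exp\Big(-\frac{\delta^2\mu}{16\kappa\rho}\Big)=e^{-3\mu}\le n^{-3}.$$

By (6), w.h.p. none of these events occurs for any $i$ and $a$. Since $t+\delta\mu\le(1-3\delta)\mu$, every $i\in R$ that passes the first test then has $G(i,R)>2\rho\mu$.

A node that survives to the end has weight less than $\rho\mu$ to the discarded nodes. So every $i\in R\cap S_a$ has $G(i,R\cap S_a)>\rho\mu$. If $R\cap S_a$ were nonempty, (12) would give $\rho<3\eta$, which is false. Thus $S_a\subseteq C'_a$.

**Few nodes are discarded.** Let $u=\mathbf 1_T$ and $u'=\mathbf 1_{T\cap C_a}-\mathbf 1_R$. For $i\in T\cap C_a$,

$$G(i,T)=(Gu)_i,\qquad\mathbb EW^1(i,T)=(Gu')_i.$$

The vectors $(G-\theta J)u$ and $(G-\theta J)u'$ have squared norm at most $\eta^2\mu^2m$. Together they have at most $2\eta^2m/\delta^2\le\eta m$ coordinates exceeding $\delta\mu$ in absolute value. Every other $i\in T\cap C_a$ satisfies

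$$G(i,T)\le2\mu,\qquad\mathbb EW^1(i,T)\ge(1-4\eta-\delta)\mu\ge(1-2\delta)\mu.$$

By (9) and $\mu\ge D$, each such node fails the first test with probability at most $e^{-\delta^2D/(4\kappa)}$. By Markov's inequality and $r\le D$, the probability that more than $\eta m$ of them fail, for some $a$, is at most $\eta^{-1}De^{-\delta^2D/(4\kappa)}$. This is polynomially small in $n$.

So w.h.p. the first test discards $k\le4\eta m$ nodes. If $k=0$, nothing else is discarded. Otherwise, suppose that $k$ further nodes are discarded, and let $U$ consist of the first $2k$ discarded nodes. Then $G(U,U)\ge2k\rho\mu=\rho\mu|U|$, whereas (12) gives $G(U,U)\le9\eta\mu|U|$. This contradicts $\rho=10\eta$. Therefore

$$|C'_a\setminus S_a|\le\eta K+8\eta m\le10\eta|C_a|.\qquad∎$$

#### 5.1.3. Proof of Lemma 3

Put $q=e^{-\delta^2D/\kappa}$. Call a random set $Z\subseteq C_a$ *sparse* if $\mathbb P[E\subseteq Z]\le q^{|E|}$ for every fixed set $E$. For fixed $x_j\in[0,1]$, expanding the product gives

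$$\mathbb E\,q^{-\sum_{j\in Z}x_j}=\mathbb E\prod_j\big(1+(q^{-x_j}-1)\mathbf 1_{j\in Z}\big)\le\prod_j\big(1+q(q^{-x_j}-1)\big)\le e^{\sum_jx_j}.$$

The last step uses $q^{-x}-1\le x/q$. Since $\log(1/q)\to\infty$, whenever $\sum_jx_j\le10D_a$ we obtain

$$\mathbb P\Big[\sum_{j\in Z}x_j\ge\tfrac12\delta^2D_a\Big]\le q^{\delta^2D_a/2}e^{10D_a}\le n^{-4}.\tag{13}$$

Let $\tilde g$ and $\tilde I$ be the restrictions of $g$ and $I$ to group 2.

**Nodes with little baseline information.** Define

$$\Lambda=\{j\in C'_a:\ \tilde g(j,C'_a)<(\tfrac12-3\delta)D_a\}.$$

For a node $i$, define $\Lambda_i$ in the same way with $C'_a\setminus\{i\}$ in place of $C'_a$. Then $\Lambda\setminus\{i\}\subseteq\Lambda_i$, and $\Lambda_i$ is independent of row $i$ of $g$.

For $E\subseteq C'_a\setminus\{i\}$, the quantity $\sum_{j\in E}\tilde g(j,C'_a\setminus\{i\})$ is a sum of independent variables in $[0,2]$, one for each pair. Its mean lies between $(\frac12-2\delta)D_a|E|$ and $\frac12D_a|E|$. The lower-tail Chernoff bound gives

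$$\mathbb P[E\subseteq\Lambda_i]\le e^{-\delta^2D_a|E|/2}\le q^{|E|}.$$

So $\Lambda_i$ is sparse. Apply (13) with $x_j=g_{ij}$, conditionally on row $i$, and use the last bound of Lemma 1. With high probability, for all $i$ and $a$,

$$g(i,\Lambda)\le\tfrac12\delta^2D_a.\tag{14}$$

From now on, condition on everything except the answers in group 2. Assume (14) and the conclusions of Lemmas 1 and 2.

**No wrong node is added.** Consider the *ideal* version of Step 4, in which only nodes of $C'_a$ may be added. Its successive sets depend only on answers inside $C'_a$.

Given these sets, for $i\notin C_a$ the successive values of $e^{W^2(i,S)}$ form a nonnegative martingale of mean one, by (8). The maximal inequality shows that $W^2(i,S)$ ever reaches $t$ with probability at most $e^{-t}$. By (6), w.h.p. this happens for no $i$ and $a$, and then the actual and ideal processes coincide. It remains to study the ideal process. Write $\hat C$ for its final set, and put $U=C'_a\setminus\hat C$.

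**Nodes with unlucky answers.** Define

$$N=\{j\in U:\ \tilde I(j,\hat C)\ge(2-16\delta)D_a\}.$$

We claim that $N$ is sparse. Since $N\subseteq C'_a\setminus S_a$, it suffices to consider $E\subseteq C'_a\setminus S_a$. Let $\hat C^E$ be the final set of the ideal process when the nodes of $E$ are barred from joining. This set is independent of the answers on pairs that meet $E$.

If $E\subseteq N$, then no node of $E$ was ever selected, so $\hat C=\hat C^E$. Each $j\in E$ must then satisfy

$$\tilde I(j,\hat C^E)\ge(2-16\delta)D_a\qquad\text{and}\qquad W^2(j,\hat C^E)<t.$$

Given $\hat C^E$, these events involve disjoint sets of pairs, so they are independent over $j\in E$. The mean of $W^2(j,\hat C^E)$ is $v=\tilde I(j,\hat C^E)$, and $(v-t)^2/v$ increases for $v\ge t$. By (6) and (9), each event has probability at most $e^{-4\delta^2D_a/\kappa}\le q$. This proves the claim.

By (13) and (14), w.h.p., for all $i$ and $a$,

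$$g(i,\Lambda\cup N)\le\delta^2D_a.\tag{15}$$

**No other node is missed.** Let $U'=U\setminus(\Lambda\cup N)$ and $j\in U'$. Since $j\notin N$, (7) gives $\tilde g(j,\hat C)<(\frac12-4\delta)D_a$. Since $j\notin\Lambda$, it follows that $g(j,U)>\delta D_a$. By (15),

$$g(j,U')>(\delta-\delta^2)D_a.$$

On the other hand, Lemmas 1 and 2 give

$$g(U',U')\le(h|U'|+\eta D)\,|U'|\le11\eta D_a|U'|.$$

As $11\eta<\delta-\delta^2$, the set $U'$ is empty. Thus $U\subseteq\Lambda\cup N$, and (15) gives (11). ∎

### 5.2. Proof of Corollary 1

For (a), take $g_{ij}=\phi(P^0_{ij})$. Since

$$\phi(p)=1-\sqrt{1-(1-2p)^2}\ge\tfrac12(1-2p)^2,$$

the stated condition implies (4) with $\epsilon=1$ when $c_2$ is large. If instead (1) holds, Cauchy–Schwarz gives $\mathbb E(1-2P^0_{ij})^2\ge c_0^2\,n\log n/K^2$. Hence $h\ge2n\log n/K^2$, which implies (4) for large $n$.

For (b), take $g_{ij}=\phi(p)$ on measured pairs and $g_{ij}=0$ elsewhere. The model holds at level $h=\alpha(\sqrt{1-p}-\sqrt p)^2$. The first condition of (4) is assumed. It gives $K^2h\ge\frac12K\log n\ge c_\epsilon n$ for large $n$, which is the second. ∎

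### 5.3. Proof of Theorem 2

Scale the weights so that $f(\frac14)=1$, and put $W_{ij}=(2A_{ij}-1)B_{ij}$. Let $Z$ be the $K\times K$ block of $A$ between $C_1$ and $C_2$. Its entries are i.i.d. Bernoulli$(\frac14)$. Let $N$ be $Z$ with its rows and columns centered.

By (10) and Hoeffding's inequality, with probability tending to one,

$$\|N\|\le\|Z-J/4\|\le c_4\sqrt n,\qquad N_{ij}=Z_{ij}-\tfrac14+o(1),\qquad\sum_{i,j}Z_{ij}=(\tfrac14+o(1))K^2.$$

Here $c_4$ is universal, and the middle estimate is uniform in $i,j$.

Let $\tilde N$ be the symmetric $n\times n$ matrix with blocks $N$ and $N^\top$ between $C_1$ and $C_2$, and zeros elsewhere. Let $Y^0$ be the cluster matrix of the partition $\{C_1\cup C_3,\ C_2\cup C_4\}$. With $x=1/(6c_4\sqrt n)$ and $s=(\frac12+x)/(1-1/K)$, define

$$Y=(\tfrac12-2x)Y^0+xJ+s\,(\mathrm{Id}-Y^*/K)+3x\tilde N.$$

**Feasibility.** The diagonal entries of $Y$ are 1, and its row sums are $K$. The range of $\tilde N$ lies in the range of the projection $\mathrm{Id}-Y^*/K$, and $3x\|\tilde N\|\le\frac12\le s$. Hence $Y\succeq0$. Between $C_1$ and $C_2$,

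$$Y_{ij}=x\big(\tfrac14+3Z_{ij}+o(1)\big).$$

For large $n$, all off-diagonal entries lie in $[0,\frac12]$, so the triangle inequalities hold. Thus $Y$ satisfies (5).

**Objective value.** The pairs between $C_1$ and $C_2$ contribute

$$x\sum_{i,j}(2Z_{ij}-1)\big(\tfrac14+3Z_{ij}+o(1)\big)=\big(\tfrac58+o(1)\big)xK^2$$

to $\sum_{i<j}W_{ij}(Y_{ij}-Y^*_{ij})$.

On each of the other nine blocks of unordered pairs, $Y_{ij}-Y^*_{ij}$ is a constant of absolute value at most 1. The sum of $W$ over such a block has mean at most $\alpha K^2/2$ in absolute value, and variance at most $K^2$. By Chebyshev's inequality, with probability tending to one,

$$\sum_{i<j}W_{ij}(Y_{ij}-Y^*_{ij})\ge(0.6x-5\alpha)K^2-K\log n.$$

This is positive for large $n$ when $\alpha\le x/10$. The theorem follows with $c_3=1/(60c_4)$. ∎

## References

- Abbe, E., Bandeira, A. S., Bracher, A., and Singer, A. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering*, 2014.
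- Agarwal, N., Bandeira, A. S., Koiliaris, K., and Kolla, A. Multisection in the stochastic block model using semidefinite programming. arXiv:1507.02323, 2015.
- Alon, N. and Kahale, N. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Computing*, 1997.
- Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.
- Chen, Y., Lim, S. H., and Xu, H. Weighted graph clustering with non-uniform uncertainties. *ICML*, 2014.
- Chen, Y., Suh, C., and Goldsmith, A. J. Information recovery from pairwise measurements. *IEEE Trans. Information Theory*, 2016.
- Chen, Y. and Xu, J. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.
- Cheng, Y. and Ge, R. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.
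- Feige, U. and Kilian, J. Heuristics for semirandom graph problems. *J. Computer and System Sciences*, 2001.
- Guo, S., Fang, E. X., and Lu, J. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.
- Guruswami, V., Hsieh, J.-T., Kothari, P. K., and Manohar, P. Efficient algorithms for semirandom planted CSPs at the refutation threshold. *FOCS*, 2023.
- Hajek, B., Wu, Y., and Xu, J. Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Trans. Information Theory*, 2016.
- Jog, V. and Loh, P.-L. Information-theoretic bounds for exact recovery in weighted stochastic block models using the Rényi divergence. arXiv preprint, 2015.
- Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.
- Lim, S. H., Chen, Y., and Xu, H. Clustering from general pairwise observations with applications to time-varying graphs. *JMLR*, 2017.
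- Makarychev, K., Makarychev, Y., and Vijayaraghavan, A. Correlation clustering with noisy partial information. *COLT*, 2015.
- Mossel, E., Neeman, J., and Sly, A. Consistency thresholds for the planted bisection model. *Electronic J. Probability*, 2016.
- Yang, Y., Chen, A., Orecchia, L., and Ma, C. Top-$K$ ranking with a monotone adversary. *COLT*, 2024.
- Yun, S.-Y. and Proutière, A. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.
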